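# The Exact Welfare Cost of Fairness in Doubly Robust Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Zubizarreta (2023) estimate heterogeneous treatment effects under fairness constraints. Their regret bound contains a fairness term that does not vanish with the sample size. We construct a fair and nearly optimally accurate estimator for which this term is absent. When the decisions must also be fair, the term becomes the smallest regret of any fair policy, with leading constant one. We determine the minimax remainder as a function of the permitted constraint violation $\varepsilon$. With margin exponent $\alpha$ and effect estimation error $e$, the fast remainder $e^{1+\alpha}$ is attainable if and only if $\varepsilon$ is at least of order $e^{\min(\alpha,1)}$. We also remove the constraint qualification and strict complementarity from their asymptotic normality result.

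## 1 Introduction

Estimated treatment effects are increasingly used to allocate care and other resources. An institution that requires these estimates to be fair needs to know how much welfare the requirement costs, and how reliably the constrained estimates can be learned. We study both questions in the framework of Kim and Zubizarreta (2023), henceforth KZ.

### 1.1 Related Work

KZ project the conditional average treatment effect (CATE) onto a linear model subject to moment constraints. Their Theorem 3.2 states a doubly robust rate, and asymptotic normality under the linear independence constraint qualification (LICQ) and strict complementarity (SC). Their Theorem 4.2 bounds the regret by three terms: a modeling error, an estimation error, and a nonvanishing term $R_2$ built from Lagrange multipliers. They note that a fair estimate need not give fair decisions, and leave the latter to other methods.

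Viviano and Bradic (2024), Frauen et al. (2024) and Bian et al. (2026) study fair policy learning within a given policy class. In classification, optimal fair rules are shifted thresholds (Menon and Williamson, 2018) and can be learned by post-processing (Alabdulmohsin and Lucic, 2021; Xian and Zhao, 2024). The closest minimax results are those of Zeng et al. (2024) and Hou and Zhang (2024). They impose a margin condition at the threshold of the optimal *fair* rule, which moves with the tolerance. We assume only the margin condition of KZ, at the unconstrained threshold.

For inference, Kim et al. (2022) and Kim (2025) assume a regular Karush–Kuhn–Tucker (KKT) system, while Hsieh et al. (2022) invert the KKT conditions. For the *value* of a degenerate linear program, Cho and Russell (2024) give conservative inference, and Voronin (2025) gives pointwise root-$n$ estimation and normal inference.

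We borrow several tools. Relaxed empirical constraints are standard (Agarwal et al., 2018), and quadratically smoothed thresholds appear in Alabdulmohsin and Lucic (2021). The margin arguments follow Tsybakov (2004) and Audibert and Tsybakov (2007). The nuisance mixture in our lower bound is of the type used by Robins et al. (2009), Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Section 3 combines lexicographic perturbation (Charnes, 1952) with Richardson extrapolation (see Bach, 2021).

### 1.2 Contribution

Our main result, Theorem 4.2, improves the regret theorem of KZ in two ways. Under their fairness criteria, all three of their bounds hold with $R_2$ deleted, at a higher-order cost in accuracy that is unavoidable. Under additional constraints on the decisions, the regret is at most the exact price of fairness plus an explicit remainder. Theorem 4.4 shows that this remainder is minimax, with a change of regime at $\alpha=1$.

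We also improve their estimation theorem. Theorem 3.1 gives an estimator of their target that is doubly robust and asymptotically normal without LICQ or SC. It covers zero tolerance, where the original estimator can be inconsistent.

## 2 Setup and Framework

### 2.1 Heterogeneous Treatment Effects and Policy Learning

We observe i.i.d. copies of $Z=(Y,A,S,X)\sim\mathbb P$, with outcome $Y\in[0,1]$, binary treatment $A$, binary sensitive feature $S$ and covariates $X$. Put $W=(S,X)$, $\pi_a(W)=\mathbb P(A=a\mid W)$ and $\mu_a(W)=\mathbb E(Y\mid W,A=a)$. Under consistency, unconfoundedness and positivity, the CATE is $\tau=\mu_1-\mu_0$.

A policy $g(W)\in[0,1]$ is a treatment probability. Its welfare $\mathcal U(g)=\mathbb E\{Y^1g+Y^0(1-g)\}$ is maximized by $g^*=\mathbf 1\{\tau>0\}$, and its regret is
$$\operatorname{Reg}(g)=\mathcal U(g^*)-\mathcal U(g)=\mathbb E\{|\tau|\,|g-g^*|\}\le1 .$$
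A *score* $f$ is an approximation of $\tau$. It induces the decision $\mathbf 1\{f>0\}$.

### 2.2 Motivating Example

Let $X$ have density $\frac\alpha2|x|^{\alpha-1}$ on $[-1,1]$, and let $\tau=X$. Given $X$, let $\tilde S=2S-1$ equal $\operatorname{sign}(X)$ with probability $3/4$. The two group means of $\tau$ differ by $\alpha/(1+\alpha)$.

Require the group means of the score to differ by at most $\delta=\alpha/(1+\alpha)-2D\ge0$, where $D>0$. The closest such score in $L_2$ is $f_0=X-D\tilde S$, at distance $D$ from $\tau$. This is the KZ target for the basis $(X,\tilde S)$. Its regret is $\frac{3\alpha}{4(1+\alpha)}D^{1+\alpha}$, which more data cannot reduce.

The loss comes entirely from people with $|\tau|<D$, who have mass $D^\alpha$. For small $D$, we will see that the adjustment can be moved onto the others, which removes the regret and increases the error only to $D+O(D^{1+\alpha})$.

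### 2.3 Proposed Framework

Let $u_1,\dots,u_m$ be fairness functions. For example, statistical parity uses $u=S/\mathbb E S-(1-S)/\mathbb E(1-S)$. Given $\delta_j\ge0$, a score is *fair* if $|\mathbb E(u_jf)|\le\delta_j$ for all $j$. For a basis $b(W)\in\mathbb R^k$, the KZ target is
$$\beta^*=\arg\min\big\{\mathbb E(\tau-\beta^\top b)^2:\ \beta^\top b\text{ is fair}\big\}.$$
We write $\tilde\beta$ for the unconstrained minimizer.

We also allow tolerances $\nu_j\in[0,\infty]$ on the decisions. The *price of fairness* is
$$p(\nu)=\min\big\{\operatorname{Reg}(g):\ |\mathbb E(u_jg)|\le\nu_j\text{ for all }j\big\},$$
where $g$ ranges over all measurable policies. For bounded $u_j$ the minimum is attained, because the feasible set contains $0$ and is weakly compact in $L_2$. The setting of KZ is $\nu=\infty$, where $p(\nu)=0$.

**Notation.** We write $\mathbb P_n$ for a sample average, $\mathbb P$ for integration over a new observation, and $\|\cdot\|_q$ for the $L_q(\mathbb P)$ norm. Positive constants $c,C$ may change from line to line, and $\lesssim$ hides such a constant.

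## 3 Estimation and Inference

The target depends on $T=(G,\theta,v_1,\dots,v_m)$, where $G=\mathbb E(bb^\top)$, $\theta=\mathbb E(\tau b)$ and $v_j=\mathbb E(u_jb)$. We use the same estimate $\hat T$ as KZ. It consists of $\hat G=\mathbb P_n(bb^\top)$, estimates $\hat v_j$, and
$$\hat\theta=\mathbb P_n\{(\hat\varphi_1-\hat\varphi_0)b\},\qquad \hat\varphi_a=\frac{\mathbf 1(A=a)}{\hat\pi_a}(Y-\hat\mu_a)+\hat\mu_a .$$
The nuisance functions are fitted on separate data or cross-fitted. Put
$$\rho_n=\max_a\|\hat\pi_a-\pi_a\|_2\|\hat\mu_a-\mu_a\|_2+n^{-1/2}.$$

For coefficients $T'$ and $s\in[0,\infty)^m$, define
$$\beta(s;T')=\arg\min\big\{\tfrac12\beta^\top G'\beta-\theta'^\top\beta:\ |v_j'^\top\beta|\le\delta_j+s_j\text{ for all }j\big\}.$$
Then $\beta^*=\beta(0;T)$, and the KZ estimator is $\beta(0;\hat T)$.

That estimator can be inconsistent. Let $b=X$ be uniform on $[-1,1]$ and independent of $S$, let $\tau=X/2$, and impose statistical parity with $\delta=0$. Then $v_1=0$ and $\beta^*=1/2$. But $\hat v_1\ne0$ almost surely once both groups are observed, which forces $\beta(0;\hat T)=0$. So even the rate statement in Theorem 3.2 of KZ needs a further condition.

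We instead solve two relaxed programs and extrapolate:
$$\hat\beta=2\beta(s_n;\hat T)-\beta(2s_n;\hat T),\qquad s_{n,j}=n^{-j/(2m+2)} .$$
Consider the following assumptions, with $k$, $m$ and $\mathbb P$ fixed.

- **(A1)** $b$ is bounded and $G$ is positive definite.
- **(A2)** $\hat\mu_a\in[0,1]$, and $\hat\pi_a$ is bounded away from zero.
- **(A3)** $\hat v_j-v_j=O_{\mathbb P}(n^{-1/2})$ for all $j$.
- **(A4)** $\sqrt n(\hat T-T)\rightsquigarrow N(0,\Sigma)$.

Assumption (A4) is the input to the normality argument of KZ. It holds when both nuisance estimators are consistent, the product of their errors is $o_{\mathbb P}(n^{-1/2})$, and the $\hat v_j$ are asymptotically linear.

**Theorem 3.1.** *Let $\delta_1,\dots,\delta_m\ge0$ be arbitrary.*

1. *Under (A1)–(A3), $\|\hat\beta-\beta^*\|=O_{\mathbb P}(\rho_n)$.*
2. *If (A4) also holds, then $\sqrt n(\hat\beta-\beta^*)\rightsquigarrow N(0,\dot\Phi\Sigma\dot\Phi^\top)$ for a consistently estimable matrix $\dot\Phi$.*
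3. *If in addition LICQ and SC hold, then $\hat\beta$ equals the KZ estimator with probability tending to one.*

Here LICQ means that the vectors $v_j$ of the active constraints are linearly independent, and SC means that their multipliers are nonzero.

## 4 Regret Bounds and Fairness-Welfare Tradeoff

The example in Section 2.2 shows that the policy induced by $\beta^{*\top}b$ can itself have positive regret. We therefore start from an unconstrained estimate $\hat\tau$ and correct it outside the span of $b$. Any $\hat\tau$ may be used. Our default is $(\hat G^{-1}\hat\theta)^\top b$, truncated to $[-1,1]$. Under (A1)–(A2) it satisfies
$$\|\hat\tau-\tau\|_q\le\omega_q+O_{\mathbb P}(\rho_n),\qquad \omega_q=\|\tau-\tilde\beta^\top b\|_q \tag{1}$$
(Appendix A). We condition on $\hat\tau$ and on estimates $\hat u_j$, and use two further independent samples of $n$ covariate vectors. Fix $\eta\in(0,1)$ and a permitted violation $\varepsilon$.

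- **(B1)** For some $\alpha,M>0$, $\mathbb P(|\tau|\le t)\le Mt^\alpha$ for all $t>0$.
- **(B2)** $|\hat\tau|\le1$, and $u_j,\hat u_j$ are functions of $W$ bounded by $B$.
- **(B3)** $\varepsilon\ge C_0\big[\sqrt{\{m+\log(1/\eta)\}/n}+\max_j\|\hat u_j-u_j\|_1\big]$, for a sufficiently large $C_0=C_0(B)$.

The three fairness functions displayed by KZ are functions of $W$. For statistical parity and its conditional version, (B3) permits $\varepsilon$ of order $n^{-1/2}$. This is also the order of the sampling error in the KZ constraints.

Our procedure applies one operation twice. Take a bounded function $H(w)$, closed intervals $I(w)\subseteq[-2,2]$ containing zero, and tolerances $d_j\in[0,\infty]$. Solve the convex quadratic program
$$\min_{F_i\in I(W_i)}\ \frac1{2n}\sum_i\{F_i-H(W_i)\}^2\quad\text{subject to}\quad\Big|\frac1n\sum_i\hat u_j(W_i)F_i\Big|\le d_j+\frac\varepsilon2\ \text{ for all }j. \tag{2}$$
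It is feasible and its constraints are linear, so it has a vector $\hat\lambda$ of signed multipliers. Return $\hat F=F_{\hat\lambda}$, where $F_\lambda(w)$ is the point of $I(w)$ nearest to $H(w)-\lambda^\top\hat u(w)$.

**Step 1 (decisions).** Put $\hat g_0=\mathbf 1\{\hat\tau>0\}$. On the first sample, apply (2) with $H=\hat g_0+\sqrt n\,\hat\tau$, $I=[0,1]$ and $d=\nu$. Call the result $\hat g$. The decision is $\hat A=\mathbf 1\{\xi<\hat g(W)\}$, where $\xi$ is an independent uniform variable on $(0,1)$, treated from now on as a covariate.

**Step 2 (score).** On the second sample, apply (2) with $H=\hat\tau$ and $d=\delta$. Take $I=[0,2]$ where $\hat A=1$ and $I=[-2,0]$ elsewhere. Report $\hat f=\hat F+\hat A/n$.

By construction $\mathbf 1\{\hat f>0\}=\hat A$, so $\hat f$ induces the policy $\hat g$. If $\nu=\infty$, then $\hat g=\hat g_0$ and nothing is randomized.

**Lemma 4.1.** *Assume (B2)–(B3), and let $H$ and $I$ be fixed before the sample is drawn. With probability at least $1-\eta/2$:*

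1. *$|\mathbb P(u_j\hat F)|\le d_j+5\varepsilon/8$ for all $j$;*
2. *$\|\hat F-H\|_2\le\|F-H\|_2$ for every $F$ with $F(W)\in I(W)$ almost surely and $|\mathbb P(u_jF)|\le d_j+\varepsilon/4$ for all $j$.*

For $1\le q\le\infty$, put
$$e_q=\|\hat\tau-\tau\|_q+n^{-1/2},\qquad\gamma_q=\frac{q(1+\alpha)}{q+\alpha},\qquad\alpha_q=\alpha\Big(1-\frac1q\Big),$$
so that $\gamma_\infty=1+\alpha$ and $\alpha_\infty=\alpha$. Define
$$\Gamma_r(e,\varepsilon)=\begin{cases}e\,\min(1,e/\varepsilon)^{r/(1-r)},&0\le r<1,\\ e\,\mathbf 1\{\varepsilon\le e\},&r\ge1.\end{cases}$$

Let $D$ be the $L_2$ distance from $\tau$ to the set of all fair scores. In particular, $D\le\|\tau-\beta^{*\top}b\|_2$. Let $L\ge1$ satisfy $\|\psi\|_\infty\le L\|\psi\|_2$ on the span of the $u_j$. A finite $L$ exists by (B2).

**Theorem 4.2.** *Assume (B1)–(B3). For any tolerances $\delta$ and $\nu$, the following hold with probability at least $1-\eta$.*

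*(i) Fairness. For all $j$, $|\mathbb P(u_j\hat f)|\le\delta_j+\varepsilon$ and $|\mathbb P(u_j\hat g)|\le\nu_j+\varepsilon$.*

*(ii) Regret. For every $1\le q\le\infty$, with $C=C(\alpha,M,B,q)$,*
$$\operatorname{Reg}(\hat g)\le p(\nu)+Ce_q^{\gamma_q}+\min\Big\{Ce_q\,p(\nu)^{1-1/\gamma_q},\ \Gamma_{\alpha_q}(Ce_q,\varepsilon)\Big\}.$$

*(iii) Accuracy. Every fair score $f$ with $|f|\le2$ that induces the same decisions as $\hat f$ satisfies $\|\hat f-\tau\|_2\le\|f-\tau\|_2+2e_2$. If $\nu=\infty$, then also, with $C=C(\alpha,M,L)$,*
$$\|\hat f-\tau\|_2\le D+C\big(D^{1+\alpha}+e_\infty\big).$$

The regret bound involves neither $\delta$ nor any multiplier. In the setting of KZ it gives their three bounds without $R_2$.

**Corollary 4.3.** *Assume also (A1)–(A2), take $\nu=\infty$, and use the default $\hat\tau$. On the event of Theorem 4.2, with $R_{1,n}=O_{\mathbb P}(\rho_n)$,*
$$\operatorname{Reg}(\hat g)\lesssim\omega_q^{\gamma_q}+R_{1,n}^{\gamma_q}\quad(1\le q\le\infty),\qquad \mathbb P(\hat g\ne g^*)\lesssim\omega_\infty^\alpha+R_{1,n}^\alpha .$$

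Shrinking $\hat\tau$ toward zero would also preserve its decisions and reduce its unfairness, but can destroy its accuracy. Part (iii) shows that the error can be kept within a factor $1+O(D^\alpha)$ of that of the best fair score, up to $O(e_\infty)$.

This factor is sharp. In the example of Section 2.2, every fair $f$ satisfies $\|f-\tau\|_2^2\ge D^2+\|f-f_0\|_2^2$, since $f_0$ is a projection onto a convex set. The event $\{\tilde S=\operatorname{sign}X,\ |X|\le D/2\}$ has probability $\frac34(D/2)^\alpha$. On it, $f_0$ has the wrong sign and $|f_0|\ge D/2$. Zero regret therefore forces $\|f-\tau\|_2\ge D+cD^{1+\alpha}$.

Constraints on the decisions do have a welfare cost, and Theorem 4.2 identifies it. Taking $q=\infty$ gives
$$\operatorname{Reg}(\hat g)\le p(\nu)+Ce_\infty^{1+\alpha}\qquad\text{whenever }\varepsilon\ge Ce_\infty^{\min(\alpha,1)}. \tag{3}$$
For example, if $\alpha\ge1$ and $e_\infty\asymp n^{-1/2}$, a violation of parity of order $n^{-1/2}$ suffices for a remainder of order $n^{-(1+\alpha)/2}$. This holds even when a positive fraction of the population sits at the fair threshold. Errors there are of first order, but the margin condition guarantees that the slack recovers enough welfare to offset them.

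We now show that the remainder cannot be improved. Impose statistical parity on the decisions with tolerance $\nu\in[0,1/4]$. Let $X\in[-1,1]^3$ and $b=(X_1,X_2)$, and let the supplied nuisance estimates be $\hat\pi_a=\frac12$ and $\hat\mu_a=\frac12+(a-\frac12)X_1$. Let $\mathcal P$ be the class of laws with $\mathbb P(S=1)=\frac12$, $\pi_a\ge\frac14$, smallest eigenvalue of $G$ at least $\frac18$, (B1) with $M=4^\alpha$, and
$$\omega_\infty\le\omega,\qquad\|\hat\pi_a-\pi_a\|_2\le e_\pi,\qquad\|\hat\mu_a-\mu_a\|_2\le e_\mu .$$

**Theorem 4.4.** *Let $e_\pi\le1$ and $\max(\omega,n^{-1/2})\le e_\mu\le1$, and put $e=\omega+e_\pi e_\mu+n^{-1/2}$. There is $c=c(\alpha)>0$ with the following property. For every $\varepsilon\ge0$ and every policy $\hat g$ learned from $n$ observations, there is a law in $\mathcal P$ under which, with probability at least $1/4$,*
$$|\mathbb P(u\hat g)|>\nu+\varepsilon\qquad\text{or}\qquad\operatorname{Reg}(\hat g)\ge p(\nu)+ce^{1+\alpha}+\Gamma_\alpha(ce,\varepsilon).$$

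Uniformly over $\mathcal P$, the default estimator has $e_\infty\lesssim e$ with probability at least $9/10$ (Appendix A). Theorem 4.2 with $\eta=1/10$ therefore matches the lower bound for $\varepsilon\ge\varepsilon_0=Cn^{-1/2}$.

For fixed $\nu>0$ the match extends down to $\varepsilon=0$. Run the procedure with $\varepsilon_0$ and multiply $\hat g$ by $\nu/(\nu+\varepsilon_0)$. This removes the violation and adds at most $\varepsilon_0/\nu$ to the regret.

In these ranges, the minimax regret in excess of $p(\nu)$ has order
$$\begin{cases}e,&\varepsilon\le ce,\\ e\,(e/\varepsilon)^{\alpha/(1-\alpha)},&\alpha<1\text{ and }ce\le\varepsilon\le Ce^\alpha,\\ e^{1+\alpha},&\varepsilon\ge Ce^{\min(\alpha,1)}.\end{cases}$$
In particular, the condition in (3) is necessary up to constants.

## 5 Discussion

Moment constraints on a CATE estimate need not cost any welfare. Constraints on the decisions cost $p(\nu)$, and this price can be attained with a doubly robust, minimax remainder. It follows that a practitioner who wants fair decisions should constrain them directly, since a fair and accurate score can leave every decision unchanged.

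There are several limitations. Theorem 3.1 is pointwise in $\mathbb P$ and does not assert uniform coverage. The score in Section 4 is a different estimator, which lies outside the span of $b$ and uses the fairness functions at decision time. A fairness function that depends on outcomes must be replaced there by its conditional mean given $W$, whose estimation error then enters (B3). We have not optimized the dependence on $k$ or $m$. Finally, the minimax rate is left open in the window $ce<\varepsilon<Ce$ when $\alpha\ge1$, and for $\varepsilon<\varepsilon_0$ when $\nu=0$.

# Appendix

## A Estimation of the Coefficients

Given the nuisance estimates,
$$\mathbb E(\hat\varphi_a\mid W)-\mu_a=(\hat\pi_a-\pi_a)(\hat\mu_a-\mu_a)/\hat\pi_a .$$
Under (A1)–(A2), $\hat\varphi_ab$ and $bb^\top$ are bounded. The Cauchy–Schwarz and Chebyshev inequalities give $\hat\theta-\theta=O_{\mathbb P}(\rho_n)$ and $\hat G-G=O_{\mathbb P}(n^{-1/2})$. With cross-fitting, apply this to each fold.

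Hence $\hat G^{-1}\hat\theta-\tilde\beta=O_{\mathbb P}(\rho_n)$. This proves (1), because truncation to $[-1,1]$ cannot increase the error. The constants depend only on $k$, the bounds in (A1)–(A2), and the smallest eigenvalue of $G$. If $\hat G$ is singular, we set the estimates to zero.

## B Proofs

### B.1 Proof of Theorem 3.1

**Patterns.** A *pattern* is a possibly empty set $J\subseteq\{1,\dots,m\}$ with $(v_j)_{j\in J}$ linearly independent, together with signs $\sigma_j$, $j\in J$. For $T'$ near $T$, the system
$$G'\beta+\sum_{j\in J}\lambda_j\sigma_jv'_j=\theta',\qquad\sigma_jv_j'^\top\beta=\delta_j+s_j\quad(j\in J) \tag{4}$$
has a unique solution. It is affine in $s$, with coefficients smooth in $T'$. The *certificates* of the pattern are
$$\lambda_j\quad(j\in J),\qquad\delta_j+s_j\pm v_j'^\top\beta\quad(j\notin J).$$

If all certificates are nonnegative, the KKT conditions show that (4) gives $\beta(s;T')$. Conversely, at $T'=T$ and any $s\ge0$, some pattern has nonnegative certificates. Indeed, $\theta-G\beta(s;T)$ lies in the cone generated by the active signed normals. By Carathéodory's theorem, it lies in the cone of a linearly independent subfamily.

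**A stable pattern.** At $T'=T$, no certificate is the zero function of $s$. For $j\notin J$, the coefficient of $s_j$ is $1$. For $j\in J$, the coefficient of $s_j$ in $\lambda_j$ is $-(\Omega^{-1})_{jj}<0$, where $\Omega=(\sigma_i\sigma_jv_i^\top G^{-1}v_j)_{i,j\in J}$ is positive definite.

List the coefficients of a certificate in the order: constant, $s_1,\dots,s_m$. We have $s_{n,1}\to0$ and $s_{n,j+1}/s_{n,j}\to0$, and there are finitely many patterns. So for all $n\ge n_0$, every certificate evaluated at $s_n$ or $2s_n$ has the sign of its first nonzero coefficient, and has absolute value at least $cs_{n,m}$.

Fix a pattern whose certificates are nonnegative at $s_{n_0}$. All its first nonzero coefficients are positive. Its certificates are therefore at least $cs_{n,m}$ at both $s_n$ and $2s_n$ for every $n\ge n_0$, and they are nonnegative at $s=0$.

Let $\Phi(T')$ be the $\beta$ component of (4) for this pattern at $s=0$. Then $\Phi$ is smooth near $T$ and $\Phi(T)=\beta^*$. If $\|T'-T\|\le c's_{n,m}$ for a small constant $c'$, the certificates at $s_n$ and $2s_n$ remain positive. Since the solution of (4) is affine in $s$,
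$$2\beta(s_n;T')-\beta(2s_n;T')=\Phi(T'). \tag{5}$$

**Part 1.** Let $T'$ be $\hat T$ with $\hat\theta$ replaced by $\theta$. Then $T'-T=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(s_{n,m})$. So the left side of (5) equals $\beta^*+O_{\mathbb P}(n^{-1/2})$.

The vectors $\beta(s;\hat T)$ and $\beta(s;T')$ are the projections of $\hat G^{-1}\hat\theta$ and $\hat G^{-1}\theta$ onto the same convex set, in the norm defined by $\hat G$. Projections are nonexpansive, so these vectors differ by $O_{\mathbb P}(\|\hat\theta-\theta\|)=O_{\mathbb P}(\rho_n)$, uniformly in $s$. This proves part 1.

**Part 2.** Under (A4), (5) applies to $\hat T$ with probability tending to one. The delta method gives the limit, with $\dot\Phi$ the Jacobian of $\Phi$ at $T$. On the same event, the signed constraints binding at $\beta(s_n;\hat T)$ are exactly the chosen pattern. Its Jacobian at $\hat T$ is therefore computable and consistent.

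**Part 3.** Under LICQ the multipliers at $\beta^*$ are unique. Under SC their support is the whole active set. Thus $J$ is the active set, and all certificates are positive at $(0,T)$. They remain positive at $(0,\hat T)$ with probability tending to one, and then $\beta(0;\hat T)=\Phi(\hat T)$. ∎

### B.2 Proof of Lemma 4.1

Write $I(w)=[l(w),r(w)]$. Whether $t<F_\lambda(w)$ can depend on $\lambda$ only when $l(w)\le t<r(w)$. In that case it is equivalent to $t<H(w)-\lambda^\top\hat u(w)$. So $\{F_\lambda\}$ is a VC-subgraph class of index at most $m+2$, bounded by $2$.

A bounded VC-subgraph class of index $V$ has uniform entropy integral $O(\sqrt V)$, and hence expected uniform deviation $O(\sqrt{V/n})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Multiplication by $\hat u_j$ scales covering radii by at most $B$. The bounded differences inequality, a union bound over $j$, and (B3) now give, with probability at least $1-\eta/2$,
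$$\max_j\sup_\lambda|(\mathbb P_n-\mathbb P)(\hat u_jF_\lambda)|\le\varepsilon/16 .$$
By (B3), also $|\mathbb P\{(\hat u_j-u_j)F\}|\le\varepsilon/16$ whenever $|F|\le2$.

The solution of (2) minimizes its strictly convex Lagrangian, so it equals $(\hat F(W_i))_i$. Its feasibility and the two bounds above give part 1.

If $\hat\lambda_j\ne0$, complementary slackness gives
$$\operatorname{sign}(\hat\lambda_j)\,\mathbb P(\hat u_j\hat F)\ge d_j+7\varepsilon/16 .$$
A competitor $F$ in part 2 has $|\mathbb P(\hat u_jF)|\le d_j+5\varepsilon/16$. Hence $\hat\lambda^\top\mathbb P\{\hat u(\hat F-F)\}\ge0$. By the definition of $F_\lambda$, almost surely,
$$\tfrac12(\hat F-H)^2+\hat\lambda^\top\hat u\,\hat F\le\tfrac12(F-H)^2+\hat\lambda^\top\hat u\,F .$$
Integrating proves part 2. ∎

### B.3 Proof of Theorem 4.2 and Corollary 4.3

Apply Lemma 4.1 to Step 1, and then conditionally to Step 2. We work on the intersection of the two events.

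**Part (i).** This follows from the lemma, because adding $\hat A/n$ changes each moment by at most $B/n\le\varepsilon/4$.

**Part (ii).** Write $e=e_q$, $\gamma=\gamma_q$ and $p=p(\nu)$. For any policy $g$ and any $t>0$, (B1) gives $\|g-g^*\|_1\le Mt^\alpha+\operatorname{Reg}(g)/t$. Therefore
$$\|g-g^*\|_1\le(M+1)\operatorname{Reg}(g)^{\alpha/(1+\alpha)}. \tag{6}$$

Call $g$ *admissible* if $|\mathbb P(u_jg)|\le\nu_j+\varepsilon/4$ for all $j$. For such $g$, expanding the squares in part 2 of Lemma 4.1 gives
$$\mathbb P\{\hat\tau(g-\hat g)\}\le\frac{\|g-\hat g_0\|_2^2-\|\hat g-\hat g_0\|_2^2}{2\sqrt n}\le\frac{\|g-\hat g\|_1}{\sqrt n}.$$
Let $x=\operatorname{Reg}(\hat g)-\operatorname{Reg}(g)=\mathbb P\{\tau(g-\hat g)\}$, and suppose $x>0$. By Hölder's inequality, the bound $|g-\hat g|\le1$, and (6),
$$x\le e\,\|g-\hat g\|_1^{1-1/q}\lesssim e\,\{\operatorname{Reg}(g)+x\}^{1-1/\gamma}.$$
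Here we used $1-1/\gamma=\alpha_q/(1+\alpha)$. Separating the cases $x\ge\operatorname{Reg}(g)$ and $x<\operatorname{Reg}(g)$, we obtain, for every admissible $g$,
$$\operatorname{Reg}(\hat g)\le\operatorname{Reg}(g)+Ce^\gamma+Ce\operatorname{Reg}(g)^{1-1/\gamma}. \tag{7}$$

Let $g^\circ$ attain $p$. Taking $g=g^\circ$ gives the first bound in the minimum.

For the second bound, suppose first that $\|g^\circ-g^*\|_1\le\varepsilon/(4B)$. Then $g^*$ is admissible, and (7) gives $\operatorname{Reg}(\hat g)\lesssim e^\gamma$. Otherwise put
$$t=\frac{\varepsilon}{4B\|g^\circ-g^*\|_1}<1,\qquad g=(1-t)g^\circ+tg^*,\qquad y=p^{1/(1+\alpha)}\le1 .$$
This $g$ is admissible. By (6), $\operatorname{Reg}(g)=(1-t)p\le p-c\varepsilon y$. So (7) yields
$$\operatorname{Reg}(\hat g)-p\le Ce^\gamma+\big(Ce\,y^{\alpha_q}-c\varepsilon y\big).$$

If $\alpha_q\ge1$, the bracket is at most $Ce$, and it is nonpositive when $\varepsilon\ge Ce/c$. If $\alpha_q<1$, it is positive only when $y^{1-\alpha_q}<Ce/(c\varepsilon)$. In both cases it is at most $\Gamma_{\alpha_q}(C'e,\varepsilon)$ with $C'=\max(C,C/c)$.

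**Part (iii).** Let $f$ be any fair score with values in the intervals of Step 2. Lemma 4.1 gives $\|\hat F-\hat\tau\|_2\le\|f-\hat\tau\|_2$, and so
$$\|\hat f-\tau\|_2\le\|f-\hat\tau\|_2+e_2. \tag{8}$$
The triangle inequality proves the first claim.

Now let $\nu=\infty$, so that $\hat A=\mathbf 1\{\hat\tau>0\}$. We construct a suitable $f$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}(u_1,\dots,u_m)$. Whether $f$ is fair depends only on $\Pi f$. The fair score nearest to $\hat\tau$ is therefore $\hat\tau-\psi$ for some $\psi\in\mathcal V$, and $\|\psi\|_2\le\bar D:=D+e_\infty$.

Put $E=\{|\hat\tau|>2L\bar D\}$ and $\kappa=L^2\mathbb P(E^c)$. By (B1), $\kappa\le L^2M(3L\bar D)^\alpha$.

Suppose $\kappa\le1/2$. The operator $Q\phi=\Pi(\mathbf 1_E\phi)$ on $\mathcal V$ is self-adjoint, and $\langle\phi,Q\phi\rangle\ge(1-\kappa)\|\phi\|_2^2$. Define
$$f=\hat\tau-\mathbf 1_E\,Q^{-1}\psi .$$
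Then $\Pi f=\Pi(\hat\tau-\psi)$, so $f$ is fair. Also $\|Q^{-1}\psi\|_\infty\le2L\bar D$. Hence $f$ has the sign of $\hat\tau$, and $|f|\le2|\hat\tau|\le2$. Finally,
$$\|f-\hat\tau\|_2=\langle\psi,Q^{-1}\psi\rangle^{1/2}\le\frac{\bar D}{\sqrt{1-\kappa}}\le\bar D(1+\kappa)\le\bar D+C\bar D^{1+\alpha}.$$

If $\kappa>1/2$, then $\bar D\ge c$, and $f=0$ satisfies $\|f-\hat\tau\|_2\le1\le C\bar D^{1+\alpha}$. In either case (8) gives the second claim, since $e_2\le e_\infty\le3$.

**Corollary 4.3.** Set $p=0$ in part (ii) and use (1). When $q=1$, the last term in (ii) is at most $Ce_1=Ce_1^{\gamma_1}$. The bound on $\mathbb P(\hat g\ne g^*)$ follows from (6) and the case $q=\infty$. ∎

### B.4 Proof of Theorem 4.4

Put $z=\max(\omega,e_\pi e_\mu,n^{-1/2})/16$, so that $e/48\le z\le1/16$. Let $X_2$ be a uniform sign and let $X_3$ be uniform on $[0,1]$, independent of each other and of $(S,X_1)$. Outcomes are Bernoulli. For $h:[0,1]\to\{-1,1\}$, set
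$$\tau_h=X_1+zX_2h(X_3).$$
Here $u=2(2S-1)$. Write $\mathcal E_h(g)$ for the regret of $g$ minus the price of fairness, both computed under $\tau_h$. We first choose the law of $(S,X_1)$ so that no policy does well for both $h$ and $-h$.

**Design I.** Let $X_1$ be independent of $S$, equal to $0$ with probability $z^\alpha/4$ and to $1/2$ otherwise. The optimal policy is independent of $S$, so the price is zero. On $\{X_1=0\}$, $\tau_h$ and $\tau_{-h}$ have opposite signs and magnitude $z$. Hence every $g$ satisfies
$$\mathcal E_h(g)+\mathcal E_{-h}(g)\ge z^{1+\alpha}/4. \tag{9}$$

**Design II.** Let $y\in[2z,1/4]$ and $x=y^\alpha/4$.

- Given $S=0$, let $X_1=1/2$ with probability $x$, and $X_1=-1/2$ otherwise.
- Given $S=1$, let $X_1=y$ with probability $2x$, $X_1=1/2$ with probability $\nu$, and $X_1=-1/2$ otherwise.

For every $h$, we have $g^*=\mathbf 1\{X_1>0\}$ and $\mathbb P(ug^*)=\nu+x$. The event $\{X_1=y,\ X_2h=-1\}$ has probability $x/2$. Withholding treatment on it lowers the disparity to $\nu$, so the price is at most $(y-z)x/2$.

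Any $g$ with $|\mathbb P(ug)|\le\nu+\varepsilon$ has $2\|g-g^*\|_1\ge x-\varepsilon$. Its regrets under $h$ and $-h$ sum to $2\mathbb P(|X_1||g-g^*|)\ge y(x-\varepsilon)$. Therefore
$$\mathcal E_h(g)+\mathcal E_{-h}(g)\ge zx-\varepsilon y\ge zy^\alpha/8\qquad\text{if }\varepsilon y^{1-\alpha}\le z/8. \tag{10}$$

In both designs, $G$ is diagonal with entries at least $1/8$. Also $\mathbb P(|\tau_h|\le t)\le(2t)^\alpha$ for $t<1/4$, so (B1) holds with $M=4^\alpha$.

**Choice of design.** If $\alpha<1$, take $y=\min\{1/4,(z/(8\varepsilon))^{1/(1-\alpha)}\}$. Then $zy^\alpha\gtrsim\Gamma_\alpha(z/8,\varepsilon)$. Should $y<2z$, Design I already gives a bound of this order. If $\alpha\ge1$, take $y=1/4$, which is allowed in (10) when $\varepsilon\le4^{-\alpha}z/2$.

Choose the available design with the larger bound, and call that bound $3\Delta$. For a small $c(\alpha)$,
$$\Delta\ge ce^{1+\alpha}+\Gamma_\alpha(ce,\varepsilon).$$

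Call $g$ *good for $h$* if $|\mathbb P(ug)|\le\nu+\varepsilon$ and $\mathcal E_h(g)<\Delta$. If $-h$ is altered on a set of measure $\iota$, the lower bounds (9) and (10) decrease by at most $2\iota$. Thus:

> (∗) No policy is good for both $h$ and $h'$ if $h'=-h$ outside a set of measure at most $\Delta/2$.

It remains to find a law in $\mathcal P$ under which $\hat g$ is good with probability at most $3/4$. Partition $[0,1]$ into $N$ equal cells, with $N\ge\max(2n^2,2n/\Delta)$. There are three cases.

**Case 1: $z=n^{-1/2}/16$.** Take $h\equiv1$ or $h\equiv-1$, with $\pi_a=\frac12$ and $\mu_a=\frac12+(a-\frac12)\tau_h$. Then $\tau_h$ lies in the span of $b$ and $|\hat\mu_a-\mu_a|=z/2\le e_\mu$, so both laws are in $\mathcal P$.

Their outcome means lie in $[7/32,25/32]$ and differ by $z$. The Kullback–Leibler divergence between the two sample laws is at most $6nz^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By (∗), the two probabilities of being good sum to at most $3/2$, so one of them is at most $3/4$.

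**Case 2: $z=e_\pi e_\mu/16$.** Again take $h\equiv\pm1$. Let $\chi(X_3)$ be constant on cells, with independent uniform signs, and set
$$\pi_1=\frac12+\frac{e_\pi}4\chi,\qquad\mu_a=\frac12+\Big(a-\frac12\Big)\tau_h-\frac{e_\mu}{16}hX_2\chi .$$
For every $\chi$, the CATE is $\tau_h$. The nuisance errors are at most $e_\pi/4$ and $z/2+e_\mu/16$, so the law is in $\mathcal P$. Averaging over $\chi$ at a fixed covariate value gives
$$\mathbb E_\chi\pi_a=\frac12,\qquad\mathbb E_\chi(\pi_a\mu_a)=\frac14+\frac{2a-1}4X_1 .$$

Neither quantity depends on $h$. The two mixture laws of the sample therefore agree on the event that all observations fall in distinct cells. Their total variation distance is at most $n^2/N\le1/2$. As in Case 1, one mixture has probability at most $3/4$ of being good, and hence so does one of its components.

**Case 3: $z=\omega/16$.** Let $h$ have independent uniform signs on the cells, and define $\pi_a,\mu_a$ as in Case 1. Then $\tilde\beta=(1,z\int_0^1h)$, so $\omega_\infty\le2z\le\omega$. Since also $z/2\le e_\mu$, every such law is in $\mathcal P$.

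Given $h$ and the sample, form $h'$ by reversing $h$ on every cell that contains no observation. The pair ($h'$, sample) has the same distribution as ($h$, sample). Moreover, $h'=-h$ outside a set of measure at most $n/N\le\Delta/2$. By (∗), the probability that $\hat g$ is good, averaged over $h$, is at most $1/2$. Hence it is at most $1/2$ for some $h$. ∎
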